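# Representation Selection in Changing Low-rank Markov Decision Processes: From Square-Root to Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A good representation should make reinforcement learning cheaper. In a fixed low-rank Markov decision process (MDP), the known benefit of a well-covered representation is the removal of a factor $\log K$ from the regret over $K$ episodes. We show that the benefit becomes exponential when the environment can change without notice, and we determine exactly when it is available. For any class of valid bilinear representations, call an MDP *self-certifying* if no change can hurt its optimal policy without altering that policy's trajectories. On every fixed sequence of self-certifying MDPs with unique optimal policies, one untuned algorithm has dynamic regret $O(\log K)$. When the changes are well separated, its leading constant is explicit and optimal. At every other MDP with a unique optimal policy, $L$ stationary segments force regret $\Omega(\sqrt{LK})$. When the representations jointly cover the state-action space, we also give finite-time bounds that are polynomial in the dimension and independent of the number of representations. Finally, up to logarithmic factors, the worst-case cost of monitoring a deployed policy has only three possible orders: $1$, $K^{1/3}$ and $K^{1/2}$.

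## 1 Introduction

An agent often has several correct descriptions of its environment, such as the outputs of different sensors or pretrained networks. Zhang et al. (2023) asked whether choosing among them improves sample efficiency. For bilinear MDPs, they proved constant regret when every state-action pair is covered, in at least one representation, by the features that the optimal policy visits.

In a fixed environment this gain is small. A positive gap already gives logarithmic regret (He et al., 2021), and constant high-probability regret was later obtained without any coverage (Zhang et al., 2024). However, coverage also lets an agent check its other actions while playing only the best ones. This matters when old observations can become wrong. The standard lower bound for changing environments has order $\sqrt K$ precisely because discarded actions must be retried (Garivier and Moulines, 2011). We therefore ask:

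> *Which representations allow an agent to follow a changing environment without continual exploration, and what does each change then cost?*

We answer both parts for bilinear MDPs. The environment may jump between any two models that the representations allow, and the agent sees only its own trajectories. Our contributions are as follows.

- **Logarithmic dynamic regret.** Under the coverage condition of Zhang et al. (2023), our algorithm has regret logarithmic in $K$, with polynomial dependence on the other parameters. On arbitrary sequences it retains the $\sqrt{LK}$ rate, up to an additive term (Theorem 4.1).
- **The exact condition.** Self-certification, which is weaker than coverage, suffices for logarithmic dynamic regret. Without it, regret $\Omega(\sqrt{LK})$ is unavoidable. The same condition characterizes constant expected regret in a fixed MDP (Theorems 4.4 and 4.5).
- **The exact constant.** A well-separated change from $M$ to $M'$ costs $(c(M,M')+o(1))\log K$. Here $c(M,M')$ is the suboptimality of the old policy divided by the information that this policy gives about the change. The upper and lower bounds match (Theorems 4.4 and 4.5).
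- **A trichotomy.** Against the worst possible change, monitoring a known MDP costs $O(\log K)$, $\tilde\Theta(K^{1/3})$ or $\tilde\Theta(K^{1/2})$. All three cases occur (Theorem 5.2).

**Notation.** For distributions on a finite set, $\mathrm{TV}$ and $\mathrm{KL}$ denote total variation distance and Kullback–Leibler divergence. We write
$$\mathrm{Hel}(P,Q)=1-\sum\sqrt{PQ}=\tfrac12\|\sqrt P-\sqrt Q\|_2^2,$$
so that $\mathrm{TV}^2\le2\,\mathrm{Hel}$. A tilde on $O$ or $\Theta$ hides logarithmic factors.

## 2 Related Works

**Good representations.** Constant regret under coverage was proved for contextual bandits by Hao et al. (2020) and Papini et al. (2021a), and for MDPs by Papini et al. (2021b) and Zhang et al. (2023). Papini et al. (2021b) also show that coverage is necessary when rewards are unknown and linear. With known rewards, as here, it is not necessary. Alternative models that are invisible to the optimal policy are a classical tool (Agrawal et al., 1989; Graves and Lai, 1997), and Lattimore and Munos (2014) study their role in bounded regret for bandits. All of these works assume a fixed environment.

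**Changing environments.** Non-stationary linear MDPs are studied by Zhou et al. (2020), Touati and Vincent (2020), Wei and Luo (2021) and Gerogiannis et al. (2026). Their bounds grow at least as $\sqrt K$. Logarithmic bounds are known for multi-armed bandits with side observations (Yu and Mannor, 2009), or when changes are assumed to affect all arms (Mukherjee and Maillard, 2019; Komiyama et al., 2024). These are the closest precedents for our upper bounds. We derive the visibility of changes from the representations and prove that it is necessary. To our knowledge, no earlier work gives this characterization or the optimal constant.

**Borrowed tools.** We use the algorithm of Wei and Luo (2021) as a subroutine. Our lower bounds adapt the block argument of Garivier and Moulines (2011) and the change of measure from quickest detection (Lorden, 1971; Lai, 1998). We also use likelihood confidence sets (Zhang, 2006; Liu et al., 2022), policy certificates (Dann et al., 2019), and restarts at many scales in the spirit of Luby et al. (1993).

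## 3 Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ are finite, and the available actions may depend on the state. The horizon $H\ge2$, the rewards $r_h(s,a)\in[0,1]$ and the initial distribution are known. A *model* is a tuple $M=(P_1,\dots,P_{H-1})$ of transition kernels. For a policy $\pi$, let $\mathbb P^\pi_M$ be the law of its trajectory and $V_M(\pi)$ its expected return. Its suboptimality is $g_M(\pi)=\max_{\pi'}V_M(\pi')-V_M(\pi)$.

**Definition 3.1 (Admissible models; Yang and Wang, 2020; Zhang et al., 2023).** Let $\psi:\mathcal S\to\mathbb R^{d'}$ be known, and let $\Phi$ be a known class of maps $\phi:\mathcal S\times\mathcal A\to\mathbb R^{d_\phi}$. The class $\mathcal M$ consists of all models such that, for every $h$ and every $\phi\in\Phi$, some matrix $\mathbf W_{h,\phi}$ satisfies
$$P_h(s'\mid s,a)=\phi(s,a)^\top\mathbf W_{h,\phi}\,\psi(s').$$

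We put $d=\min_\phi d_\phi$. We impose no norm bounds, so $\mathcal M$ is a product of polytopes, one for each step.

The $K$ episodes are divided in advance into $L$ *segments* of lengths $T_1,\dots,T_L$. Segment $\ell$ uses a model $M_\ell\in\mathcal M$. The learner knows neither the models, the lengths, nor $L$. If it plays $\pi_k$ in episode $k$, where the model is $M(k)$, its dynamic regret is
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K g_{M(k)}(\pi_k).$$

A model is *regular* if it has a unique optimal action at every step and state. Its optimal policy is then denoted by $\pi^*$, and its *gap* is
$$\Delta=\min_{h,\,s,\,a\ne\pi_h^*(s)}\{V_h^*(s)-Q_h^*(s,a)\}>0.$$

**Definition 3.2 (Coverage).** For a regular model $M$, let $\Lambda_{h,\phi}$ be the expectation of $\phi(s_h,a_h)\phi(s_h,a_h)^\top$ under $\mathbb P_M^{\pi^*}$. We call $M$ *$C$-covered* if, for every $h<H$ and $(s,a)$, there is a $\phi\in\Phi$ with
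$$\phi(x)\phi(x)^\top\preceq C\Lambda_{h,\phi}$$
for $x=(s,a)$ and for every pair $x$ that $\pi^*$ visits at step $h$.

This is a quantitative form of Assumption 4.2 of Zhang et al. (2023). Under that assumption, one may take $C$ to be the largest ratio of a squared feature norm to the smallest nonzero eigenvalue of the corresponding $\Lambda_{h,\phi}$. Necessarily $C\ge1$.

For a regular $M$ with optimal policy $\pi^*$, and any $M'\in\mathcal M$, define the *harm* and the *visibility* of a change from $M$ to $M'$ by
$$g(M,M')=g_{M'}(\pi^*),\qquad D(M,M')=\mathrm{Hel}\big(\mathbb P_M^{\pi^*},\mathbb P_{M'}^{\pi^*}\big).$$

**Definition 3.3 (Self-certification).** A regular model $M$ is *confusable* if some $M'\in\mathcal M$ has $D(M,M')=0$ and $g(M,M')>0$. Otherwise it is *self-certifying*, and we define
$$c(M,M')=\frac{g(M,M')}{\mathrm{KL}\big(\mathbb P_{M'}^{\pi^*}\,\|\,\mathbb P_M^{\pi^*}\big)}.$$
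We set $c(M,M')=0$ if the numerator is zero or the denominator is infinite.

We use the following published result.

**Proposition 3.4 (Wei and Luo, 2021, Theorem 2, applied to LSVI-UCB of Jin et al., 2020).** There are an absolute constant $p\ge1$ and a number $C_0=\mathrm{poly}(d,H)$ with the following property. For each $n$, an algorithm $\mathrm{Base}(n)$ plays deterministic policies and has expected regret at most $C_0\sqrt{\ell n}\log^p(en)$ on every sequence of $n$ models from $\mathcal M$ with at most $\ell$ segments. It does not know $\ell$.

Their result concerns linear MDPs and holds with high probability. Our models become linear MDPs of dimension $\mathrm{poly}(d,H)$ after normalizing the features, appending the rewards to them, and adding a dummy first step. Taking failure probability $1/n$ gives the bound in expectation. We abbreviate $\langle x\rangle=x\log^{p+2}(ex)$.

## 4 Representation Selection for Non-stationary RL

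### 4.1 The Learn-and-Certify Algorithm

The algorithm keeps a policy only while that policy's own recent trajectories certify it. Put
$$\beta_t=1+\log(16t^3)+Hdd'\log(4Hdd't^2).$$
For a list $\mathcal D$ of trajectories, let $\mathcal L_{\mathcal D}(M)$ be the log-likelihood of its transitions, and define
$$\mathcal C_t(\mathcal D)=\Big\{M\in\mathcal M:\ \mathcal L_{\mathcal D}(M)\ge\max_{\mathcal M}\mathcal L_{\mathcal D}-2\beta_t\Big\}.$$
Every member of this set obeys all representations at once. At each state-action pair, the set is therefore constrained by whichever representation is most informative there.

**Algorithm 1 (Learn-and-Certify).** The parameters are $\gamma\in\{1,2\}$ and $\lambda\in[1,\infty]$. Repeat the following *cycle*.

1. **Learn.** Draw a level $j\ge1$ with probability proportional to $2^{-j}j^{-p-2}$. Set $N=4^j$ and run a fresh copy of $\mathrm{Base}(N)$, obtaining data $\mathcal D$.
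2. **Select.** Choose a deterministic policy $\pi$ minimizing $\max_{M\in\mathcal C_N(\mathcal D)}g_M(\pi)$.
3. **Run.** For $t=1,2,\dots$, play $\pi$. For each $n\le t$, let $\mathcal D_{t,n}$ be the last $n$ trajectories and $\widehat P_{t,n}$ their empirical law. End the cycle if, for some $n\le t$,
$$n\max_{M\in\mathcal C_t(\mathcal D_{t,n})}g_M(\pi)^\gamma>\min\{2^j,\lambda\}\,\beta_t, \tag{1}$$
or if, with $m=(|\mathcal S||\mathcal A|)^H$,
$$n\,\mathrm{KL}\big(\widehat P_{t,n}\,\|\,\widehat P_{t,t}\big)>\log\big(16t\log^2(et)\big)+(m+2)\log(n+1). \tag{2}$$

Test (1) is an offline certificate, and it limits the regret of a run even when the policy was learned from stale data. Test (2) is needed only for the optimal constant. The law of $j$ makes the expected cost of a cycle small, while allowing only $\tilde O(\sqrt K)$ cycles in expectation. The algorithm does not know $K$.

### 4.2 Logarithmic Regret Bounds

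**Theorem 4.1.** Run Algorithm 1 with $\gamma=1$. If $M_\ell$ has gap $\Delta_\ell$, is $C_\ell$-covered, and satisfies $\lambda\ge132H^4C_\ell/\Delta_\ell$, let
$$\Gamma_\ell=\mathrm{poly}(d,d',H)\,\tilde O(C_\ell/\Delta_\ell)$$
be the number defined by (3) in Appendix A, which does not depend on $K$. For any other segment let $\Gamma_\ell=\infty$. Put
$$Z=\min\Big\{\langle\sqrt K\rangle,\ \sum_{\ell=1}^L\big\langle\min\{\Gamma_\ell,\sqrt{T_\ell}\}\big\rangle\Big\}.$$
Then, with an absolute implied constant,
$$\mathrm{Regret}(K)=O\Big(Z\big(C_0\sqrt L+\beta_K\big)+L\min\{\lambda,Z\}\,\beta_K\Big).$$

**Remark 4.2.** The bound does not involve $|\mathcal S|$, $|\mathcal A|$ or $|\Phi|$. Suppress polynomial factors in $d,d',H$. On every sequence the regret is $\tilde O(\sqrt{LK}+L\lambda)$. If all models are covered and $\lambda=\Gamma=\max_\ell\Gamma_\ell$, it is
$$O\big(L\langle\Gamma\rangle\log K+L^{3/2}\langle\Gamma\rangle\big).$$
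The untuned choice $\lambda=\infty$ gives $\tilde O(L\sqrt K)$ and $O(L^2\langle\Gamma\rangle\log K)$ in these two cases. Example 6.2 shows that the coefficient of $\log K$ must be at least of order $LC/\Delta$.

**Remark 4.3.** Theorem 4.1 also holds for a variant that uses only convex optimization, with $O(H|\mathcal S||\mathcal A|)$ convex programs per window. It combines an optimistic and a pessimistic recursion, analogous to ReLEX-UCB and ReLEX-LCB of Zhang et al. (2023). See Appendix B.6.

The next theorem replaces coverage by the exact condition.

**Theorem 4.4.** Run Algorithm 1 with $\gamma=2$ and $\lambda=\infty$. Fix $M_1,\dots,M_L\in\mathcal M$. The following bounds are uniform over the change times, with constants that may depend on $\mathcal M$ and the sequence.

(a) In all cases, $\mathrm{Regret}(K)=\tilde O(\sqrt K)$.

(b) If every $M_\ell$ is self-certifying, then $\mathrm{Regret}(K)=O(\log K)$. If also $L=1$, then $\mathrm{Regret}(K)=O(1)$.

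(c) If every $M_\ell$ is self-certifying and every $T_\ell\ge\log^2K$, then
$$\mathrm{Regret}(K)\le\Big(\sum_{\ell=1}^{L-1}c(M_\ell,M_{\ell+1})+o(1)\Big)\log K.$$

### 4.3 Lower Bounds

**Theorem 4.5.** The following statements hold for every class $\Phi$.

(a) Fix self-certifying models $M_1,\dots,M_L$. For every algorithm, even one that knows these models and $K$, there are change times with all $T_\ell\ge\log^2K$ such that
$$\mathrm{Regret}(K)\ge\Big(\sum_{\ell=1}^{L-1}c(M_\ell,M_{\ell+1})-o(1)\Big)\log K.$$

(b) Let $M$ be confusable. There are $M'\in\mathcal M$ and $c_0>0$ such that, whenever $2\le L\le c_0K$, every algorithm has regret at least $c_0\sqrt{LK}$ on some sequence of at most $L$ segments using only $M$ and $M'$.

(c) Let $M$ be confusable. An algorithm that does not know $K$ and has bounded regret in the fixed environment $M$ has linear regret in another fixed environment in $\mathcal M$.

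**Remark 4.6.** Theorems 4.4(c) and 4.5(a) identify the optimal leading constant. They show that, to first order, nothing is lost by not knowing the models. Theorems 4.4(a,b) and 4.5(c) show that an algorithm with sublinear regret throughout $\mathcal M$ can have constant regret at a regular $M$ if and only if $M$ is self-certifying.

**Remark 4.7 (Incorrect representations).** Suppose only that, in each segment, at least one of finitely many classes $\Phi_1,\dots,\Phi_J$ is valid. Then $\mathcal M$ is a finite union of products of polytopes. It lies in the bilinear class obtained by concatenating one map from each $\Phi_i$. With $d$ the dimension of this concatenation, the proofs of Theorems 4.4, 4.5(a,b) and 5.2 apply unchanged.

## 5 Representation Selection for Monitoring

Theorem 4.4 fixes the next model before $K$ grows. We now ask what it costs to guard against all next models at once.

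The learner starts in a known regular model $M$. At an unknown time, or never, the model changes to an unknown $M'\in\mathcal M$. A *monitor* chooses policies and may raise an alarm, which ends the interaction. If there is no change, the probability of an alarm within $K$ episodes must be at most $1/K$. The monitor's cost is its expected regret up to the alarm or episode $K$, whichever comes first.

Let $\mathrm{Mon}_K(M)$ be the minimax cost, with the worst case taken over $M'$ and the change time. This cost excludes relearning after the alarm. It is governed by one integer.

**Lemma 5.1.** Let $M$ be regular, and put $\omega(t)=\max\{g(M,M'):D(M,M')\le t^2\}$. Either $\omega(t)=\Theta(t^\alpha)$ as $t\downarrow0$ for an integer $\alpha\ge0$, or $\omega$ vanishes near zero, in which case we put $\alpha=\infty$. Moreover, $\alpha=0$ if and only if $M$ is confusable.

**Theorem 5.2.** For every class $\Phi$ and every regular $M\in\mathcal M$,
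$$\mathrm{Mon}_K(M)=\begin{cases}\tilde\Theta(K^{1/2})&\text{if }\alpha=0,\\ \tilde\Theta(K^{1/3})&\text{if }\alpha=1,\\ O(\log K)&\text{if }\alpha\ge2.\end{cases}$$

**Remark 5.3.** In the middle case every harmful change is visible, but the constants $c(M,M')$ are unbounded. Occasional exploration then detects small harmful changes more cheaply than waiting does.

## 6 Examples

In each example $H=2$. The second state is $+$ or $-$, has a single action, and pays $1$ or $0$ respectively. The map $\psi$ is the one-hot encoding of these two states. Unspecified rewards are zero and unspecified features equal $e_1$.

**Example 6.1 (Selection gives an exponential gain).** There are two equally likely initial states $s\in\{1,2\}$ and three actions $0,1,2$. Action $0$ pays $1/4$. For $i\in\{1,2\}$, let
$$\phi^{(i)}(s,0)=e_s,\qquad\phi^{(i)}(s,i)=e_{3-s},\qquad\phi^{(i)}(s,3-i)=e_3.$$
In $M$, every action reaches $+$ with probability $1/2$. For $\Phi=\{\phi^{(1)},\phi^{(2)}\}$, this model is $2$-covered. For either representation alone it is confusable, since the probability attached to $e_3$ can rise to $1$ unseen. Each representation alone forces regret of order $\sqrt K$, while together they put $M$ in the logarithmic regime.

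**Example 6.2 (The coverage coefficient matters).** Let $\sigma,\Delta\le1/4$. Three initial states have probabilities $1/2$, $1/2-\sigma$ and $\sigma$. The first has two actions, with features $e_1$ and $e_2$. The other two have one action each, with features $e_1$ and $e_2$ respectively.

Feature $e_1$ reaches $+$ with probability $1/2$. Feature $e_2$ does so with probability $1/2-\Delta$ in $M$ and $1/2+\Delta$ in $M'$. Both models have gap $\Delta$ and are $C$-covered with $C=1/\sigma$. The harm is $\Delta/2$ and the divergence is at most $22\sigma\Delta^2$, so $c(M,M')\ge C/(44\Delta)$. Alternating these models gives the lower bound mentioned in Remark 4.2.

**Example 6.3 (All three rates occur).** There is one initial state and two actions with one-hot features. Each reaches $+$ with probability $1/2$, and the first also pays $\rho\in(0,1]$. Then $\alpha=0$ for $\rho<1/2$, $\alpha=1$ for $\rho=1/2$, and $\alpha=\infty$ for $\rho>1/2$.

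## 7 Conclusion and Future Work

A class of representations permits logarithmic dynamic regret exactly when it makes every harmful change visible to the optimal policy. This condition separates regret of order $\log K$ from regret of order $\sqrt K$, and in the first case we found the optimal constant.

Several limitations remain. We assume that changes are fixed in advance and that the initial distribution is known. The optimal constant is asymptotic, and its lower-order terms may depend on $|\mathcal S|$. We give a convex implementation only for Theorem 4.1. We have not optimized the powers of $d,d',H$ or the additive $L^{3/2}$ term. Gradual drift is a natural next case.

## A Proof of Theorems 4.1 and 4.4

We first state five lemmas, which are proved in Appendix B. Given a regular model $M$, an episode *deviates* if it takes an action different from that of $\pi^*$. We write $g_{\min}$ for the smallest positive suboptimality of a deterministic policy in the finitely many models under discussion.

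**Lemma A.1.** Let $M$ be regular and $M'\in\mathcal M$.

(a) For every $\pi$, we have $g_M(\pi)\ge\Delta\,\mathbb P_M^\pi(\text{deviation})$ and $|V_{M'}(\pi)-V_{M'}(\pi^*)|\le H\,\mathbb P_{M'}^\pi(\text{deviation})$.

(b) If $g_M(\pi)=0$, then $\pi$ and $\pi^*$ agree along every trajectory in the support of $\mathbb P_M^{\pi^*}$. Moreover, $\mathrm{Hel}(\mathbb P_M^\pi,\mathbb P_{M'}^\pi)=D(M,M')$ and $|g_{M'}(\pi)-g(M,M')|\le2HD(M,M')$.

(c) For every $\pi$ and $h$,
$$\mathbb E_{\mathbb P_M^\pi}\mathrm{Hel}\big(P_h(\cdot\mid s_h,a_h),P'_h(\cdot\mid s_h,a_h)\big)\le4\,\mathrm{Hel}(\mathbb P_M^\pi,\mathbb P_{M'}^\pi).$$

**Lemma A.2.** Let $\mathcal D$ consist of $n\le t$ episodes in a fixed model $M$, played by adaptively chosen policies $\pi_1,\dots,\pi_n$. With probability at least $1-1/(16t^3)$, we have $M\in\mathcal C_t(\mathcal D)$, and every $M'\in\mathcal C_t(\mathcal D)$ satisfies
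$$\sum_{k=1}^n\mathrm{Hel}(\mathbb P_M^{\pi_k},\mathbb P_{M'}^{\pi_k})\le2\beta_t.$$

The next lemma is where a different representation is used at each state-action pair.

**Lemma A.3.** Let $M$ be $C$-covered with gap $\Delta$. Let $\pi_1,\dots,\pi_n$ have average deviation probability at most $1/(2C)$ in $M$. For $M'\in\mathcal M$, put $\varepsilon=\max_{h,x}\mathrm{TV}(P_h(\cdot\mid x),P_h'(\cdot\mid x))$. Then
$$\varepsilon^2\le\frac{16C}n\sum_{k=1}^n\mathrm{Hel}(\mathbb P_M^{\pi_k},\mathbb P_{M'}^{\pi_k}).$$
If $2H^2\varepsilon<\Delta$, then $g(M,M')=0$. In all cases, $g(M,M')\le64H^4C\,D(M,M')/\Delta$.

For such a model, let $\Gamma$ be the smallest power of two such that, whenever $2^j\ge\Gamma$ and $N=4^j$,
$$2^j\ge\frac C\Delta\max\Big\{16C_0\log^p(eN),\ 132H^4\sqrt{\beta_N}\Big\}. \tag{3}$$

**Lemma A.4.** In a fixed environment $M$, a cycle of level $j$ never ends with probability at least $1/2$ in each of the following cases.

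(i) We have $\gamma=1$, the model $M$ is $C$-covered, $\lambda\ge132H^4C/\Delta$ and $2^j\ge\Gamma$.

(ii) We have $\gamma=2$ and $\lambda=\infty$, the model $M$ is self-certifying, and $j$ exceeds a constant depending on $M$ and $\mathcal M$.

**Lemma A.5.** Condition on the past at any moment of a run with level $j$. Suppose its policy has suboptimality $g>0$ in the current segment. The expected regret from that moment until the run or the segment ends is at most
$$\min\{2^j,\lambda\}\,\beta_K\,g^{1-\gamma}+2H.$$
If the moment is the start of the run, the expected duration is $O(j2^j)$, even in an infinite segment. The constant in this last bound depends on $g,d,d',H$ but not on $K$.

Call the intersection of a run with a segment a *piece*. Each run has one *first* piece, and its other pieces are *inherited*. There are at most $L-1$ inherited pieces in total.

Let $N_{\rm cyc}$ be the number of cycles that start within $K$ episodes, and let $j_1,j_2,\dots$ be their levels. Whether cycle $i$ starts is decided before $j_i$ is drawn. Thus, for every $f\ge0$,
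$$\mathbb E\sum_{i\le N_{\rm cyc}}f(j_i)=\mathbb E N_{\rm cyc}\cdot\mathbb Ef(j). \tag{4}$$
The law of the level satisfies $\mathbb E[j^p2^j]\le4$ and $\Pr(2^j\ge x)=\Omega(1/\langle x\rangle)$ for $x\ge1$.

**Proof of Theorem 4.1.** A cycle with $4^j\ge K$ is the last one, so $\mathbb EN_{\rm cyc}=O(\langle\sqrt K\rangle)$.

Now consider a cycle starting in segment $\ell$. If $4^j\ge T_\ell$, it is the last cycle to start in that segment. If $2^j\ge\Gamma_\ell$, the same holds with probability at least $1/2$, by Lemma A.4 applied to an infinite continuation of the segment. Hence the expected number of cycles starting there is $O(\langle\min\{\Gamma_\ell,\sqrt{T_\ell}\}\rangle)$. Together these bounds give $\mathbb EN_{\rm cyc}=O(Z)$.

By Proposition 3.4 and (4), the learning phases cost $O(C_0\sqrt LZ)$. Truncating a phase at episode $K$ can only reduce its regret.

Since $H\le\beta_K$, Lemma A.5 bounds the cost of a piece by $3\min\{2^j,\lambda\}\beta_K$. The first pieces therefore cost $O(Z\beta_K)$ by (4). Each inherited piece costs at most
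$$3\beta_K\,\mathbb E\min\Big\{\lambda,\sum_{i\le N_{\rm cyc}}2^{j_i}\Big\}=O(\beta_K\min\{\lambda,Z\}).$$
Adding the three contributions proves the theorem. ∎

**Proof of Theorem 4.4.** By Proposition 3.4, the second part of Lemma A.5 and (4), the learning phases and first pieces together cost $O(\mathbb EN_{\rm cyc})$. By the first part of Lemma A.5 with $g\ge g_{\min}$, the inherited pieces cost $O(\beta_K\mathbb EN_{\rm cyc})$.

As before, $\mathbb EN_{\rm cyc}=\tilde O(\sqrt K)$, which gives (a). If all models are self-certifying, Lemma A.4(ii) gives $\mathbb EN_{\rm cyc}=O(1)$. This proves (b), since there are no inherited pieces when $L=1$. For (c), it remains to bound the inherited pieces sharply.

*Step 1: detection times.* Fix $\epsilon>0$, and let $\mathrm{KL}_\ell$ be the denominator of $c(M_\ell,M_{\ell+1})$. By Lemma A.1(b), every $\pi$ optimal in $M_\ell$ satisfies $\mathrm{KL}(\mathbb P^\pi_{M_{\ell+1}}\|\mathbb P^\pi_{M_\ell})=\mathrm{KL}_\ell$. When this divergence is finite, also $g_{M_{\ell+1}}(\pi)=g(M_\ell,M_{\ell+1})$.

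If $\mathrm{KL}_\ell=0$, put $n_\ell=0$. In this case $\pi$ remains optimal by self-certification. Otherwise choose $0<I_\ell<\mathrm{KL}_\ell$ and put
$$n_\ell=\lceil(1+\epsilon)\log K/I_\ell\rceil.$$
By lower semicontinuity of $\mathrm{KL}$, there is an $\eta>0$ such that $\mathrm{KL}(Q'\|Q)\ge I_\ell$ whenever $Q'$ and $Q$ are within total variation $2\eta$ of $\mathbb P^\pi_{M_{\ell+1}}$ and $\mathbb P^\pi_{M_\ell}$. One $\eta$ works for all of the finitely many such $\ell$ and $\pi$.

*Step 2: a typical event.* Call a run *pure* as long as the law of its trajectories has not changed. At the start of each run, generate an infinite i.i.d. sequence from its initial law, and use that sequence while the run is pure. Let $\zeta\le\infty$ be the age at which the run would end on this sequence.

Put $a=\lceil\log^{1/3}K\rceil$. Let $\mathcal G$ be the event that all of the following hold.

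1. At most $a$ cycles start, and each learning phase has at most $a$ episodes.
2. Each run has $\zeta\le a$ or $\zeta=\infty$. In the latter case, its policy is optimal in the model where the run starts.
3. For each run and every $t\ge a$, the empirical law of its first $t$ generated trajectories is within $\eta$ of their law.
4. If $n_\ell>0$ and an inherited piece plays the first $n_\ell$ episodes of segment $\ell+1$, their empirical law is within $\eta$ of their law.

For a fixed level, policy and model, $\Pr(a<\zeta<\infty)\to0$ as $a\to\infty$. A suboptimal policy has $\zeta<\infty$ almost surely by Lemma A.5. Items 3 and 4 follow from the law of large numbers. There are finitely many policies and models, and we may average over the level by dominated convergence. Since $\mathbb EN_{\rm cyc}=O(1)$, we obtain $\Pr(\mathcal G)\to1$ uniformly over the change times.

*Step 3: induction over segments.* We claim that on $\mathcal G$, for large $K$, each segment ends during a pure run that has $\zeta=\infty$, age at least $\frac12\log^2K$, and a policy optimal in that segment.

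Suppose a cycle starts within the first $O(\log K)$ episodes of a segment, as happens in the first segment. By items 1 and 2, an optimal run with $\zeta=\infty$ starts within $2a^2$ further episodes. It lasts to the end of the segment, which gives the claim there.

Now assume the claim for segment $\ell$. If $\mathrm{KL}_\ell=0$, the run stays pure and optimal through segment $\ell+1$. Otherwise, suppose it plays $n_\ell$ episodes after the change. At that time $\widehat P_{t,n_\ell}$ is within $\eta$ of the new law, and $\widehat P_{t,t}$ is within $\eta+o(1)$ of the old law. The left side of (2) is then at least $(1+\epsilon)\log K$, while the right side is at most $\log K+O(\log\log K)$. So the run ends within $n_\ell$ episodes, and the preceding paragraph applies.

*Step 4: cost.* The first $n_\ell$ episodes of the inherited piece in segment $\ell+1$ cost at most $n_\ell\,g(M_\ell,M_{\ell+1})+o(\log K)$ if $\mathrm{KL}_\ell<\infty$. They cost at most $Hn_\ell$ otherwise.

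Let $B$ be the event that this piece continues beyond those episodes with a suboptimal policy. The event $B$ is determined by that time, and $\Pr(B)\to0$ by Step 3. If $J$ is the level of the run, Lemma A.5 bounds the remaining cost by $O(\log K)\,\mathbb E[2^J\mathbf 1_B]$. For every $x>0$, equation (4) gives
$$\mathbb E[2^J\mathbf 1_B]\le x\Pr(B)+\mathbb EN_{\rm cyc}\cdot\mathbb E\big[2^j\mathbf 1\{2^j>x\}\big].$$
Letting $K\to\infty$ and then $x\to\infty$ shows that the remaining cost is $o(\log K)$. Finally, let $\epsilon\downarrow0$ and $I_\ell\uparrow\mathrm{KL}_\ell$. ∎

## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

The suboptimality of $\pi$ is the expected sum of the gaps of its actions, which gives the first part of (a). For the second part, couple $\pi$ and $\pi^*$ until the first deviation.

If $g_M(\pi)=0$, part (a) shows that $\pi$ never deviates in $M$. In every model, the two policies therefore give the same probability to each trajectory in the support of $\mathbb P_M^{\pi^*}$. Only these trajectories contribute to $\sum\sqrt{PQ}$, so the two Hellinger quantities agree. If these trajectories have total probability $1-x$ in $M'$, Cauchy–Schwarz gives $1-D\le\sqrt{1-x}\le1-x/2$. Thus $\pi$ deviates in $M'$ with probability at most $x\le2D$, and (a) gives (b).

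Part (c) is standard (see Foster et al., 2021). Let $\nu$ and $\nu'$ be the laws of $(s_h,a_h)$ in $M$ and $M'$. Then
$$\big\|\sqrt{\nu P_h}-\sqrt{\nu P'_h}\big\|_2\le\big\|\sqrt{\nu P_h}-\sqrt{\nu'P'_h}\big\|_2+\big\|\sqrt{\nu'}-\sqrt\nu\big\|_2.$$
By data processing, each term on the right is at most $\sqrt{2\,\mathrm{Hel}(\mathbb P_M^\pi,\mathbb P_{M'}^\pi)}$. Squaring gives the claim. ∎

### B.2 Proof of Lemma A.2

Take $\phi\in\Phi$ of dimension $d$. A maximum-volume basis among its values gives at most $d$ pairs $x_i$ with $\phi(x)=\sum_ic_i(x)\phi(x_i)$ and $|c_i(x)|\le1$. Also take an Auerbach basis $(u_j)$ for the span of the coordinates of $\psi$ in $\ell_1(\mathcal S)$. Every admissible kernel then has the form
$$P(s'\mid x)=\sum_{i,j}c_i(x)\,\theta_{ij}\,u_j(s'),\qquad|\theta_{ij}|\le1,\quad\|u_j\|_1=1.$$

Partition the parameter cube for all steps into at most $\mathcal N=(4Hdd't^2)^{Hdd'}$ cells of side $1/(2Hdd't^2)$. For each cell meeting $\mathcal M$, take the entrywise supremum of its kernels. Each row of this supremum has mass at most $1+1/(2Ht^2)$. The resulting trajectory measure $\overline{\mathbb P}^\pi$ dominates $\mathbb P^\pi_{M'}$ for every $M'$ in the cell, and has mass at most $1+t^{-2}$.

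Put $\rho_k=\sum\sqrt{\overline{\mathbb P}^{\pi_k}\mathbb P_M^{\pi_k}}$ and $h_k(M')=\mathrm{Hel}(\mathbb P_M^{\pi_k},\mathbb P_{M'}^{\pi_k})$. The inequality $\sqrt{u+v}\le\sqrt u+\sqrt v$ and Cauchy–Schwarz give $\rho_k\le1-h_k(M')+1/t$ for every $M'$ in the cell.

Let $\tau_k$ be the $k$th trajectory. The product
$$\prod_{k=1}^n\rho_k^{-1}\sqrt{\overline{\mathbb P}^{\pi_k}(\tau_k)/\mathbb P_M^{\pi_k}(\tau_k)}$$
has expectation at most one, where a factor with $\rho_k=0$ is read as zero. Apply Markov's inequality and a union bound over cells. With the stated probability, every $M'\in\mathcal M$ satisfies
$$\tfrac12\big(\mathcal L_{\mathcal D}(M')-\mathcal L_{\mathcal D}(M)\big)\le\log(16t^3\mathcal N)+1-\sum_kh_k(M')=\beta_t-\sum_kh_k(M').$$
This implies $M\in\mathcal C_t(\mathcal D)$. For $M'\in\mathcal C_t(\mathcal D)$ the left side is at least $-\beta_t$, which gives the second claim. ∎

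### B.3 Proof of Lemma A.3

Fix $h$ and $(s,a)$, and take $\phi$ from Definition 3.2. Write $\Lambda=\Lambda_{h,\phi}$. Let $\nu(x)$ be the average over $k$ of the probability that $\pi_k$ plays $x$ at step $h$ in $M$ with no deviation up to and including that step. The measure $\nu$ is dominated by the step-$h$ law of $\pi^*$, and its missing mass is at most $1/(2C)$. Coverage therefore gives, for every vector $v$,
$$\sum_x\nu(x)\big(v^\top\phi(x)\big)^2\ge v^\top\Lambda v-\frac1{2C}\,Cv^\top\Lambda v=\tfrac12v^\top\Lambda v.$$

For $B\subseteq\mathcal S$, the difference $P'_h(B\mid x)-P_h(B\mid x)$ equals $v^\top\phi(x)$ for some $v$. Hence
$$\big(v^\top\phi(s,a)\big)^2\le Cv^\top\Lambda v\le2C\sum_x\nu(x)\,\mathrm{TV}\big(P_h(\cdot\mid x),P_h'(\cdot\mid x)\big)^2.$$
The first claim follows from $\mathrm{TV}^2\le2\,\mathrm{Hel}$ and Lemma A.1(c).

By backward induction, the optimal Q-functions of $M$ and $M'$ differ by at most $H^2\varepsilon$, as do the values of any fixed policy. Thus $g(M,M')\le2H^2\varepsilon$, and $g(M,M')=0$ if $2H^2\varepsilon<\Delta$. In either case $g(M,M')\le(2H^2\varepsilon)^2/\Delta$. Applying the first claim with the single policy $\pi^*$ finishes the proof. ∎

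### B.4 Proof of Lemma A.4

*The selected policy is optimal.* With probability at least $3/4$, Lemma A.2 holds for the learning phase and
$$\sum_{k\le N}g_M(\pi_k)\le8C_0\sqrt N\log^p(eN).$$
The latter bound follows from Markov's inequality. Assume both events.

In case (i), Lemma A.1(a) and (3) bound the average deviation probability by $1/(2C)$. For each $M'\in\mathcal C_N(\mathcal D)$, Lemma A.3 and (3) give
$$(2H^2\varepsilon)^2\le128H^4C\beta_N/N<\Delta^2.$$
So $\pi^*$ has objective value zero in Step 2 of the algorithm. Since $M\in\mathcal C_N(\mathcal D)$, the selected policy has $g_M(\pi)=0$.

In case (ii), Lemma 5.1 gives a constant $\kappa$ with $g(M,M')\le\kappa\sqrt{D(M,M')}$ for all $M'$. For large $j$, at least half of the policies $\pi_k$ are optimal in $M$, since each of the others costs at least $g_{\min}$. By Lemmas A.1(b) and A.2, every $M'\in\mathcal C_N(\mathcal D)$ has $D(M,M')\le4\beta_N/N$. For large $j$, the objective value of $\pi^*$ is thus below $g_{\min}$. Again $g_M(\pi)=0$.

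*Test (1) is passed.* Lemma A.2 holds for all windows of the run with probability at least $1-\sum_t1/(16t^2)\ge7/8$. On this event, $nD(M,M')\le2\beta_t$ for all $M'\in\mathcal C_t(\mathcal D_{t,n})$.

In case (i), Lemmas A.1(b) and A.3 give
$$n\,g_{M'}(\pi)\le2\big(64H^4C/\Delta+2H\big)\beta_t\le132H^4C\beta_t/\Delta\le\min\{2^j,\lambda\}\beta_t.$$
In case (ii), $n\,g_{M'}(\pi)^2\le2(\kappa+2H)^2\beta_t\le2^j\beta_t$ for large $j$.

*Test (2) is passed.* The trajectories of the run are i.i.d. Given $\widehat P_{t,t}$, the last $n$ form a sample without replacement from the first $t$. Fix a possible empirical law $Q$ of this sample. By Maclaurin's inequality, the product of $Q(\tau)/\widehat P_{t,t}(\tau)$ over the sample has conditional expectation at most one. When $\widehat P_{t,n}=Q$, this product equals $\exp(n\,\mathrm{KL}(Q\|\widehat P_{t,t}))$.

There are at most $(n+1)^m$ choices of $Q$. Hence test (2) ever fires with probability at most
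$$\sum_{t,n\ge1}\frac1{16t\log^2(et)(n+1)^2}\le\frac18.$$
The three failure probabilities sum to at most $1/2$. ∎

### B.5 Proof of Lemma A.5

Let the run have age $t_0$, and put $b=\min\{2^j,\lambda\}$. Suppose $ng^\gamma>b\beta_{t_0+n}$. To play more than $n$ further episodes in the segment, the run must pass test (1) on the window formed by the next $n$ episodes. This requires the true model to be missing from the confidence set. By Lemma A.2, that has probability at most $1/(16n^3)$.

The expected duration is therefore at most $2$ plus the number of $n\ge1$ within the segment that satisfy $ng^\gamma\le b\beta_{t_0+n}$. This number is at most $b\beta_K/g^\gamma$, and multiplying by $g\le H$ proves the first claim. If $t_0=0$, the number is $O(j2^j)$ even for an infinite segment, because $\beta_n=O(\log(en))$. ∎

### B.6 The Convex Variant in Remark 4.3

Each confidence set $\mathcal C$ is convex, since the log-likelihood is concave in the kernels. Starting from the rewards at step $H$, compute
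$$\overline Q_h(x)=r_h(x)+\max_{M'\in\mathcal C}[P'_h\overline V_{h+1}](x),\qquad\underline Q_h(x)=r_h(x)+\min_{M'\in\mathcal C}[P'_h\underline V_{h+1}](x),$$
where $\overline V_h(s)=\max_a\overline Q_h(s,a)$ and $\underline V_h(s)=\underline Q_h(s,\pi_h(s))$.

In Step 2 of the algorithm, select a policy greedy for $\overline Q$. In test (1), replace the maximal suboptimality by zero if $\underline V_h(s)\ge\overline Q_h(s,a)$ for all $h$, $s$ and $a\ne\pi_h(s)$. Otherwise replace it by $\max_s(\overline V_1-\underline V_1)(s)$.

This replacement upper bounds $g_{M'}(\pi)$ on $\mathcal C$, which is all that Lemma A.5 uses. Now suppose that every kernel in $\mathcal C$ is within total variation $\varepsilon$ of the corresponding kernel of $M$. Then $\overline Q$ is within $H^2\varepsilon$ of $Q^*$, and so is $\underline Q$ when $\pi=\pi^*$. In the proof of Lemma A.4(i), the selected policy is therefore $\pi^*$, and the replacement is at most $(2H^2\varepsilon)^2/\Delta$. The remaining estimates are unchanged.

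## C Proof of Theorem 4.5

**Lemma C.1.** Let $M$ be regular and $M'\in\mathcal M$. Fix a learner and a block of $n$ consecutive episodes. Let $\Pr$ and $\Pr'$ refer to environments that use $M$ and $M'$, respectively, in this block. Let $E$ be the event that the learner plays the whole block without deviating from $\pi^*$.

(a) The regret in the block under $\Pr'$ is at least $n\,g(M,M')\Pr'(E)-H$.

(b) Suppose the environments agree before the block. There is a randomized test on $n$ i.i.d. trajectories that accepts with probability $\Pr(E)$ under $\mathbb P_M^{\pi^*}$ and $\Pr'(E)$ under $\mathbb P_{M'}^{\pi^*}$. In particular, $\Pr'(E)\ge\Pr(E)-\sqrt{2nD(M,M')}$.

*Proof.* Let $A_k$ be the event that episode $k$ of the block is played with no earlier deviation in the block. Let $x_k$ be its conditional deviation probability. By Lemma A.1(a), the regret is at least $\sum_k\mathbb E'[\mathbf 1_{A_k}(g(M,M')-Hx_k)]$. We have $E\subseteq A_k$. Also, $\sum_k\mathbb E'[\mathbf 1_{A_k}x_k]$ is the probability of a first deviation, so it is at most one. This proves (a).

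For (b), simulate the common past and then feed the given trajectories to the learner one step at a time. Accept if it completes the block without deviating. The final inequality follows because the total variation distance between the two product laws is at most $\sqrt{2(1-(1-D)^n)}\le\sqrt{2nD}$. ∎

**Proof of Theorem 4.5(a).** Let $R$ be the largest regret over the allowed change times. We may assume $R\le\log^2K$. Put $w=\lfloor K/L\rfloor$. Choose the first episode $\tau_\ell$ of segment $\ell+1$ uniformly from $\{\ell w+1,\dots,\ell w+\lfloor w/4\rfloor\}$, independently over $\ell$. These change times are allowed for large $K$.

Fix an $\ell$ with $c(M_\ell,M_{\ell+1})>0$, and condition on the other change times. Let $\mathrm{KL}_\ell$ be the denominator of this constant. For $\epsilon\in(0,1)$, put $n=\lfloor(1-\epsilon)\log K/\mathrm{KL}_\ell\rfloor$. Let $F_\tau$ be the event of a deviation from the optimal policy of $M_\ell$ in episodes $\tau,\dots,\tau+n-1$.

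Write $\Pr_\tau$ for the law when $\tau_\ell=\tau$. Write $\Pr_0$ for the law when this change is postponed to episode $\ell w+\lfloor w/2\rfloor$. The postponed sequence is also allowed, so Lemma A.1(a) gives
$$\sum_\tau{\Pr}_0(F_\tau)\le nR/\Delta_\ell.$$

By the law of large numbers, the likelihood ratio of $n$ trajectories drawn from the new law exceeds $K^{1-\epsilon/2}$ with probability $o(1)$. Applying this to the test in Lemma C.1(b) gives, uniformly in $\tau$,
$${\Pr}_\tau(F_\tau)\le K^{1-\epsilon/2}\,{\Pr}_0(F_\tau)+o(1).$$
The average of the right side over $\tau$ is $o(1)$. By Lemma C.1(a), the average regret in the $n$ episodes after change $\ell$ is at least $(1-\epsilon-o(1))\,c(M_\ell,M_{\ell+1})\log K$.

These blocks are disjoint for different $\ell$. Sum over $\ell$ and let $\epsilon\downarrow0$. ∎

**Proof of Theorem 4.5(b).** Take $M'$ with $D(M,M')=0$ and $g=g(M,M')>0$. Divide time into $\lfloor L/2\rfloor$ periods, each of length at least $T=\lfloor K/\lfloor L/2\rfloor\rfloor$. Each period contains $n=\lfloor\sqrt T\rfloor$ disjoint blocks of length $n$. We fix the environment one period at a time, using only the description of the algorithm.

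Given the earlier periods, first try $M$ throughout the current period. If the regret in that period is at least $n\Delta/2$, keep this choice. Otherwise the expected number of deviating episodes is below $n/2$, so some block has $\Pr(E)\ge1/2$. Use $M'$ from the start of that block to the end of the period. By Lemma C.1, the regret in the period is then at least $ng/2-H$.

The resulting sequence has at most $L$ segments. Its regret is at least $\lfloor L/2\rfloor(n\min\{\Delta,g\}/2-H)$, which is $\Omega(\sqrt{LK})$ once $K/L$ is large enough. ∎

**Proof of Theorem 4.5(c).** Take $M'$ as in (b), and replace its kernels by $(1-\epsilon)P_h'+\epsilon P_h$. For small $\epsilon>0$, the result is still in $\mathcal M$ and still has zero visibility and positive harm.

Bounded regret in $M$ implies that the expected number of deviating episodes is finite. So there is a $t$ such that, with probability at least $1/2$, no deviation occurs after episode $t$. Every history of $t$ episodes is at least $\epsilon^{Ht}$ times as likely in $M'$ as in $M$. Given that history, the probability of no later deviation is the same in both models. Lemma C.1(a) now bounds the regret in $M'$ from below by $(K-t)\,g(M,M')\,\epsilon^{Ht}/2-H$. ∎

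## D Proof of Theorem 5.2

Constants in this appendix may depend on $M$ and $\mathcal M$.

**Proof of Lemma 5.1.** Let $B(t)$ consist of the models $M'\in\mathcal M$ such that, at every $(h,x)$ visited by $\pi^*$ in $M$,
$$|P_h'(s'\mid x)-P_h(s'\mid x)|\le\begin{cases}t&\text{if }P_h(s'\mid x)>0,\\ t^2&\text{if }P_h(s'\mid x)=0.\end{cases}$$
Let $G(t)$ be the maximum of $g(M,M')$ over $B(t)$.

We first compare $G$ with $\omega$. Let $\delta$ be the largest value of $\mathrm{Hel}(P_h(\cdot\mid x),P'_h(\cdot\mid x))$ over visited $(h,x)$. Summing out the steps in reverse order gives $1-D(M,M')\ge(1-\delta)^H$, so $D(M,M')\le H\delta$. Lemma A.1(c) gives $\delta=O(D(M,M'))$.

On $B(t)$ we have $\delta=O(t^2)$. Conversely, at a visited pair every entry changes by at most $\sqrt{2\delta}$, and every zero entry changes by at most $2\delta$. Hence, for some constant $c_1$,
$$G(t/c_1)\le\omega(t)\le G(c_1t).$$

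The set $B(t)$ is a product over steps of polytopes of the form $\{z:\mathbf Az\le b(t)\}$, with $\mathbf A$ fixed and $b(t)$ polynomial. Each vertex is one of finitely many basic solutions, and each basic solution is polynomial in $t$. Its feasibility is decided by the signs of finitely many polynomials. It is therefore either feasible for all small $t>0$ or infeasible for all of them.

For each deterministic $\pi$, the difference $V_{M'}(\pi)-V_{M'}(\pi^*)$ is affine in each step's kernel separately. Its maximum over $B(t)$ is thus attained at a tuple of vertices. For small $t>0$, it follows that $G(t)$ is the maximum of a fixed finite list of polynomials, and hence equals one of them. Take $\alpha$ to be its order of vanishing at zero.

If $M$ is confusable, then $\omega(0)>0$ and $\alpha=0$. If $\alpha=0$, there are models with harm bounded away from zero and visibility tending to zero. A limit point in the compact set $\mathcal M$ shows that $M$ is confusable. ∎

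**Proof of Theorem 5.2.** *Lower bounds.* Let $\alpha\in\{0,1\}$ and $n=\lceil K^{2/(4-\alpha)}\rceil$. By Lemma 5.1, some $M'$ has $\sqrt{2nD(M,M')}\le1/4$ and $g(M,M')=\Omega(n^{-\alpha/2})$.

If the monitor's cost without a change is at least $\Delta\lfloor K/n\rfloor/4$, its cost is already $\Omega(K/n)$. Otherwise, one of $\lfloor K/n\rfloor$ disjoint blocks has deviation probability at most $1/4$. Allowing for false alarms, that block has $\Pr(E)\ge3/4-1/K$. Change to $M'$ at its start. Lemma C.1 gives $\Pr'(E)\ge1/2-1/K$ and cost $\Omega(n^{1-\alpha/2})-H$.

Both alternatives have order $K^{(2-\alpha)/(4-\alpha)}$.

*Upper bounds.* Play the uniformly random policy in every $b$th episode, and $\pi^*$ otherwise. Raise the alarm as soon as $M\notin\mathcal C_K(\mathcal D)$ for some window $\mathcal D$ of consecutive episodes. By Lemma A.2 and a union bound, the false alarm probability is at most $1/K$.

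Suppose the model changes to $M'$. Write $g=g(M,M')$ and $D=D(M,M')$. Let $D_u$ be the value of $\mathrm{Hel}$ between the two trajectory laws of the uniform policy. Let $n_*$ and $n_u$ count the episodes of each kind after the change, excluding the one that triggers the alarm. Lemma A.2, applied in $M'$, shows that with probability at least $1-1/K$,
$$n_*D+n_uD_u\le2\beta_K. \tag{5}$$
The cost is therefore at most $HK/b+2H$ plus the largest value of $n_*g$ allowed by (5).

If $\alpha\ge2$, then $g=O(D)$. Taking $b>K$ gives cost $O(\log K)$.

Now let $\alpha\le1$, and let $\pi'$ be a deterministic optimal policy of $M'$. If $\pi'$ is also optimal in $M$, Lemma A.1(b) gives $g\le2HD$, so $n_*g=O(\beta_K)$.

Otherwise $g_M(\pi')\ge g_{\min}$. Every policy's trajectory law has density at most $|\mathcal A|^H$ with respect to that of the uniform policy, and this density is the same in both models. Hence
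$$g_{\min}\le g_M(\pi')\le2\max_\pi|V_M(\pi)-V_{M'}(\pi)|\le2H|\mathcal A|^H\sqrt{2D_u}.$$
So $D_u=\Omega(1)$, and (5) gives both $n_*\le b(n_u+1)=O(b\beta_K)$ and $n_*D\le2\beta_K$. Since $g=O(D^{\alpha/2})$, we obtain
$$n_*g=O\big(n_*^{1-\alpha/2}(n_*D)^{\alpha/2}\big)=O\big(b^{1-\alpha/2}\beta_K\big).$$
Choosing $b=\lceil K^{2/(4-\alpha)}\rceil$ gives cost $O(K^{(2-\alpha)/(4-\alpha)}\log K)$. ∎
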